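# Furthest Points as Filters: Tight Communication Bounds for Continuous Distributed k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Points from a metric space arrive at $m$ remote sites, and a coordinator must hold a good $k$-center clustering of their union at all times. Cormode, Muthukrishnan and Zhuang gave a $(2+\varepsilon)$-approximation with communication $O(\frac{km}{\varepsilon}\log\Delta)$, where $\Delta$ is the aspect ratio. We show that this is optimal for arbitrary arrival orders when $k\ge2$, and that both $\varepsilon$ and $\Delta$ can be eliminated when the order is random.

Our main algorithm, in which sites keep their points, maintains a factor of exactly 2 on every stream. On $n\ge km$ randomly ordered points, divided arbitrarily among $m\ge2$ sites, its expected communication is $O(km\log(n/k)/\log m)$. For $k\ge3$ we prove a matching lower bound, for every approximation factor, when points are accessed only through a distance function. A second algorithm for randomly ordered streams uses a shared clock and gives factor 2 with probability $1-\delta$ at each time. It stores $O(k\log(2k/\delta))$ points per site and communicates $O((km+\mathrm{poly}(k/\delta))\log n)$ points in expectation.

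## 1 Introduction

When data is gathered at many places, a summary of the whole is often needed long before anyone could afford to collect it. A clustering is one of the most useful summaries, and it must be kept current as the data grows.

Formally, $n$ points arrive one at a time at sites $1,\dots,m$. After each arrival, a coordinator must name at most $k$ of the points seen so far as centers, so that every point is close to a center. Cormode, Muthukrishnan and Zhuang [5] introduced this problem and gave two ways to achieve a factor of $2+\varepsilon$.

1. *Global-FP* computes a furthest point clustering, and starts again whenever a new point falls too far outside it. Each restart costs $O(km)$ points, and no bound on the number of restarts was shown.

2. *Global-PG* keeps a clustering for each of many guesses of the radius. It communicates $O(\frac{km}{\varepsilon}\log\Delta)$ points and stores $O(\frac k\varepsilon\log\Delta)$ points per site [5, Theorem 6].

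To our knowledge, the second communication bound is still the best known. It pays for every guess separately, so it cannot reach factor 2, and it grows with the spread of the data.

Our starting point is that a furthest point traversal describes the data at every radius at once. We use the traversal as a *filter*. A site reports a point only if it beats one of the choices made in the traversal. From the filter and the reported points alone, the coordinator can compute a 2-approximation. It can therefore change its clustering many times without contacting the sites.

**Motivating Example.** Suppose that regional servers log requests drawn from a stable population, and an operator wants $k$ representative requests at all times. The servers may see very different parts of the population. Rare requests, arbitrarily far from the others, keep appearing. The order is nevertheless random, and we show that this is enough to remove all dependence on the scale of the distances. □

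**Our Contributions.**

1. We give a deterministic algorithm, Lazy-FP, in which sites keep their points (Theorem 2). For any $0\le\varepsilon\le1$ it maintains a $(2+\varepsilon)$-approximation on every stream. For $\varepsilon>0$ its communication is always $O(km(1+\frac1\varepsilon\log\Delta))$. On a randomly ordered stream with $m\ge2$ and $n\ge km$, its expected communication is also
$$O\left(km\,\frac{\log(n/k)}{\log m}\right),$$
even for $\varepsilon=0$.

2. We give a small-space algorithm, Stream-FP, for randomly ordered streams with a shared clock (Theorem 3). At each time it has a 2-approximation with probability $1-\delta$. Its space at the sites does not depend on $n$ or $\Delta$. When $m$ is at least a suitable polynomial in $k/\delta$, it attains the communication bound above with $O(k)$ points per site.

3. We prove that both communication bounds are optimal. For arbitrary orders and $k\ge2$, factor $2+\varepsilon$ needs $\Omega(\frac{km}{\varepsilon}\log\Delta)$ messages on long enough streams, and factor 2 needs $\Omega(n)$ (Theorem 4). For random orders and $k\ge3$, every factor needs $\Omega(km\log(n/k)/\log m)$ transmitted points in the distance oracle model (Theorem 5).

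Our improvement over the communication bound of [5] thus relies on random order. Theorem 4 shows that some such assumption is unavoidable.

**Outline.** Section 2 gives the model and prior work. Section 3 develops filters in the centralized setting, and Section 4 turns them into distributed algorithms. Section 5 proves the lower bounds, Section 6 gives extensions, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Continuous Distributed Model

We use the model of [5]. Points lie in a metric space with distance $d$, and $d(p,C)=\min_{c\in C}d(p,c)$. The aspect ratio $\Delta$ is the largest distance between input points divided by the smallest nonzero one. Messages are delivered before the next arrival. We count the points and numbers sent, so a broadcast to all sites costs $m$.

Write $S^t$ for the first $t$ arrivals. Repeated points count as separate arrivals. A stream is *randomly ordered* if it is a uniformly random permutation of an arbitrary multiset. Independent samples from any distribution are a mixture of such streams, so our upper bounds cover them too. In our upper bounds the allocation of points to sites is arbitrary, and may depend on the order. A *shared clock* means that all parties know how many points have arrived. We state where one is used.

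Ties are broken by a total order that does not depend on the arrival order. The lexicographic order of the encodings will do, with identical copies ordered arbitrarily before the shuffle. If points are opaque, independent random tags serve the same purpose. To *rank points by $C$* is to sort them by decreasing $d(\cdot,C)$ with this tie rule. The first point in a ranking is its *leader*.

### 2.2 Prior Work on Clustering Algorithms

Gonzalez [9] and Hochbaum and Shmoys [11] gave offline 2-approximations. For one stream in arbitrary order, McCutchen and Khuller [16] and Guha [10] obtain $2+\varepsilon$ with $O(\frac k\varepsilon\log\frac2\varepsilon)$ stored points. Giliberti, Hajiaghayi and Monemizadeh [8] give recent bounds for sliding windows. These streaming algorithms all guess the radius and lose an $\varepsilon$.

For static distributed data, Zhang [19] proved an $\Omega(km)$ bit lower bound for factors below 2. Chen, Sun, Woodruff and Zhang [1] proved one for every factor. Neither bound accounts for $\varepsilon$, $\Delta$ or the stream length. Lattanzi and Vassilvitskii [15] use points at growing scales to force changes in a clustering, as we do in Section 5.

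Solving a problem on a sample and then collecting the violators is due to Clarkson [2]; see also Gärtner and Welzl [7]. Related sampling and pruning methods for clustering and greedy algorithms appear in [6, 14]. Our Lemma 2 uses backwards analysis [17] and a deferred decisions argument in the style of Karger, Klein and Tarjan [13]. Bounds of the form $\log n/\log m$ are familiar from distributed sampling [4, 18]. The distance oracle model is that of [3, 10], and comparing a perturbed execution with an unperturbed one is also the method of [8].

## 3 Centralized Clustering with Filters

**Definition 1.** *A solution to the $k$-center problem on $P$ is a set $C\subseteq P$ of at most $k$ points. Its radius is $\max_{p\in P}d(p,C)$. Its diameter is the largest distance between two points assigned to the same nearest center.*

Our algorithms give the same guarantee for both objectives, through the following standard fact.

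**Lemma 1** ([9]). *Suppose that some list of $k+1$ points of $P$ has all pairwise distances at least $D$. Then a solution of radius at most $\beta D$ is a $2\beta$-approximation for both objectives.*

*Proof.* Two of the listed points share a cluster in any solution. So the optimal diameter is at least $D$ and the optimal radius is at least $D/2$. A solution of radius $\beta D$ has diameter at most $2\beta D$. □

### 3.1 Filters

**Definition 2.** *A* filter *is a list $G=(g_0,\dots,g_k)$ of input points, possibly with repeats. Let $G_i=\{g_0,\dots,g_{i-1}\}$. A point $p$ is a* violator *if*
$$d(p,G_i)>d(g_i,G_i)\quad\text{for some } 1\le i\le k.$$
*Otherwise $p$ is* quiet.

Let $r_i=\min_{1\le j\le i}d(g_j,G_j)$, and let $r_0=\infty$. Then $r_i$ is the smallest pairwise distance in the list $g_0,\dots,g_i$. Since the sets $G_i$ are nested,
$$d(p,G_i)\le r_i\quad\text{for every quiet } p \text{ and every } 1\le i\le k. \tag{1}$$

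The *furthest point filter* of a set $S$, with a given start $g_0\in S$, takes $g_i$ to be the leader of $S$ ranked by $G_i$. Every point of $S$ is quiet for this filter.

### 3.2 Completing a Filter

Suppose that we hold a filter $G$ and a set $F$ containing its violators, and have lost all other points. The following procedure, Complete$(G,F)$, recovers a good clustering.

For $1\le i\le k$, *trial $i$* starts with the centers $G_i$. It then adds, $k-i$ times, the leader of $F$ ranked by the centers chosen so far. Call the result $C_i$. The *witness* of the trial is the leader of $F$ ranked by $C_i$, and $\rho_i$ is its distance from $C_i$. If $F$ is empty, then $C_i=G_i$ and $\rho_i=0$.

Call $i$ *high* if $\rho_i>r_i$, and *low* otherwise. By convention, $0$ is low, and $k+1$ is high with $\rho_{k+1}=\infty$. Run a binary search that keeps a low left end and a high right end. This needs no monotonicity. After at most $\lceil\log_2(k+1)\rceil$ trials it finds $i$ such that $i-1$ is low and $i$ is high. Return $C_i$ if $\rho_i\le r_{i-1}$, and $C_{i-1}$ otherwise.

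Throughout, let $K=k\lceil\log_2(k+1)\rceil$.

**Theorem 1.** *Let $G$ be any filter drawn from $P$, and let $F\subseteq P$ contain all violators in $P$. Then Complete$(G,F)$ is a 2-approximation for $P$. Moreover, there is a set $E\subseteq F$ of at most $K$ points, determined by $G$ and $F$, such that Complete$(G,F')$ gives the same output whenever $E\subseteq F'\subseteq F$.*

*Proof.* By (1), each $C_j$ has radius at most $\max(r_j,\rho_j)$ on $P$.

Let $i$ be the index found by the search. We claim that $P$ contains $k+1$ points with pairwise distances at least $D=\min(r_{i-1},\rho_i)$. If $i=k+1$, take the filter itself. Otherwise $\rho_i>r_i\ge0$, so $F$ is not empty. Take $g_0,\dots,g_{i-1}$, the $k-i$ added points, and the witness. The first $i$ of these have pairwise distances at least $r_{i-1}$. Each later one is at distance at least $\rho_i$ from its predecessors, because distances to a growing set of centers only decrease. This proves the claim.

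If $\rho_i\le r_{i-1}$, then $i\le k$. Since $i$ is high, $C_i$ has radius at most $\rho_i=D$. If $\rho_i>r_{i-1}$, then $i\ge2$. Since $i-1$ is low, $C_{i-1}$ has radius at most $r_{i-1}=D$. Lemma 1 applies in both cases.

Let $E$ consist of the added points and witnesses of the trials actually run. There are at most $k$ per trial. Each is a leader of $F$, and so remains a leader of any $F'$ with $E\subseteq F'\subseteq F$. Hence the whole search is unchanged. □

### 3.3 Filters under Random Order

Let $A$ be a fixed set containing $g_0$, followed by $N$ further points in uniformly random order. Let $G^s$ be the furthest point filter of $A$ together with the first $s$ of these points. Let $V_s$ be the number of violators of $G^s$ among all $N$.

**Lemma 2.** *Let $1\le s\le N$.*

*(a) Conditioned on the set of the first $s$ points, $G^s\ne G^{s-1}$ with probability at most $k/s$.*

*(b) For any integer $u$ with $us/N\ge2k$, we have $\Pr[V_s\ge u]\le e^{-us/(8N)}$.*

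*Proof.* (a) The set determines $G^s$, which uses at most $k$ of its points. Removing any other point leaves every leader unchanged. The last arrival is uniform in the set.

(b) Call $A$ and the first $s$ points the *sample*. We construct $G^s$ while revealing membership in the sample only as needed. For $i=1,\dots,k$, go down the ranking of all points by $G_i$ until a sample point is reached. That point is $g_i$.

Every violator is inspected in this process, since it precedes some $g_i$ in its ranking. At most $k$ of the inspected points belong to the sample. So if $V_s\ge u$, then at least $u$ of the $N$ points are inspected, and at most $k$ of the first $u$ are in the sample.

We may assume $u\le N$. If the process stops early, continue inspecting arbitrary new points until there are $u$. At each step the uninspected points are exchangeable. The number $X$ of sample points among the first $u$ is therefore hypergeometric, with mean $\mu=us/N\ge2k$. The Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ holds for this distribution [12], and the result follows. □

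Our algorithm will rebuild its filter at times that depend on the data, so a bound for one fixed $s$ is not enough. Fix an integer $t$ with $1\le t\le N\le mt$. Call $s\in[t,N]$ *critical* if $V_s\ge2km$ and either $s=t$ or $G^s\ne G^{s-1}$.

**Lemma 3.** *The expected number of critical indices is at most 5.*

*Proof.* For $s\ge t$ we have $2km\cdot s/N\ge2ks/t\ge2k$. Lemma 2(b) gives $\Pr[V_s\ge2km]\le e^{-ks/(4t)}$. This event is determined by the set of the first $s$ points. By Lemma 2(a), the expected number of critical indices is at most
$$1+\sum_{s>t}\frac ks\,e^{-ks/(4t)}\le1+\int_0^\infty\frac kt\,e^{-kx/(4t)}\,dx=5.\qquad\square$$

## 4 Continuous Distributed Clustering

In both algorithms the first point of the stream is sent to all parties, and serves as $g_0$ in every filter.

### 4.1 Rebuilding the Filter Lazily

**Algorithm Lazy-FP.** Sites keep their points. The coordinator keeps a number $L$, initially 0, such that some list of $k+1$ input points has pairwise distances at least $L$. The first round starts at the first arrival, and each later round starts as soon as the previous one ends. A round has three steps.

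*Build.* Compute the furthest point filter $G$ of all current points. For $i=1,\dots,k$, each site sends its leader ranked by $G_i$, and the coordinator broadcasts the overall leader. Set $L\leftarrow\max(L,r_k)$ and $F\leftarrow\emptyset$.

*Collect.* Sites send each arriving violator to the coordinator, which adds it to $F$ and answers with Complete$(G,F)$. Nothing is broadcast. The step ends when $|F|=2km$. If $\varepsilon=0$, this also ends the round.

*Guard.* If $\varepsilon>0$, run a single radius guess of Global-PG, with $R=(1+\varepsilon/2)L$. The coordinator starts from $C=G_i$, where $i$ is least with $r_i\le R$. It scans $F$, adding each point whose distance from the current $C$ exceeds $R$. If $|C|\le k$ after the scan, it broadcasts $C$ and $R$ and answers with $C$. From then on, sites report only points at distance more than $R$ from $C$, and each of these is added to $C$ and broadcast. As soon as $|C|=k+1$, the coordinator sets $L\leftarrow R$ and ends the round.

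**Theorem 2.** *Let $m\ge2$ and $0\le\varepsilon\le1$. On every stream, Lazy-FP holds a $(2+\varepsilon)$-approximation at all times. Its communication satisfies both of the following bounds.*

*(a) If $\varepsilon>0$, it is $O(km(1+\frac1\varepsilon\log\Delta))$ on every stream.*

*(b) On a randomly ordered stream of $n\ge km$ points, its expectation is $O(km\log(n/k)/\log m)$. This includes $\varepsilon=0$.*

*Proof.* All points present at Build are quiet. So during Collect, $F$ contains every violator, and Theorem 1 gives factor 2.

In Guard, the index $i$ exists because $R\ge L\ge r_k$. The points of $G_i$ are pairwise more than $R$ apart, because $r_{i-1}>R$. They cover all quiet points within $R$, by (1). The additions keep $C$ separated by more than $R$, and make it cover every point within $R$. Lemma 1, with $D=L$, gives factor $2+\varepsilon$. The separation also justifies the final update of $L$.

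Each step costs $O(km)$, so it remains to count rounds.

(a) When the first round ends there are $k+1$ distinct points. The second round therefore has $L$ at least the smallest nonzero distance. Each later round increases $L$ by a factor of at least $1+\varepsilon/2$, and $L$ never exceeds the largest distance. There are at most $2+\log_{1+\varepsilon/2}\Delta$ rounds.

(b) Condition on the first point, and number the other arrivals $1,\dots,n-1$. A round that starts after arrival $\tau$ uses the filter $G^\tau$, with $A=\{g_0\}$. The second round cannot start before arrival $2km$. Cover the range $[2km,n-1]$ by at most $\log_m(n/k)$ intervals $[t,N]$ with $N\le mt$. Fix one interval, and condition on the set of the first $N$ numbered arrivals.

Consider a round that starts at $\tau\ge t$ and ends at $\tau'\le N$. Charge it to the last $s\in(t,\tau]$ with $G^s\ne G^{s-1}$, or to $s=t$ if there is none. Then $G^s=G^\tau$. The round collected $2km$ violators of this filter, so $s$ is critical.

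Different rounds are charged to different indices. Indeed, $G^\tau$ has a violator among the first $\tau'$ arrivals, while $G^{\tau'}$ has none. So the filter changes somewhere in $(\tau,\tau']$, and every later round is charged to an index beyond $\tau$.

By Lemma 3, in expectation at most 5 rounds start and end in the interval. At most one more starts there and does not end there. The expected number of rounds is thus at most $1+6\log_m(n/k)$. □

Lemma 2(a) also gives a bound for Global-FP, if its first center and tie rule are fixed as above. Each of its restarts is caused by a violator, and so requires a change of the furthest point filter. On a randomly ordered stream with $n\ge k$, the expected number of changes is $O(k\log(2n/k))$. Global-FP then costs $O(k^2m\log(2n/k))$, which agrees with the quadratic growth in $k$ observed in the experiments of [5].

### 4.2 Learning the Filter from the Stream

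Lazy-FP rereads old points when it builds a filter. To avoid this, we choose each filter point from a fresh block of arrivals. Earlier points are then never tested against the filter, and some may be violators. However, Theorem 1 shows that at most $K$ violators affect the output. If the filter is learned early enough, all of these are likely to arrive afterwards.

**Algorithm Stream-FP.** Assume a shared clock. Fix $0<\delta\le\frac12$ and an integer $b\ge2$, and put
$$H=\lceil8kK/\delta\rceil,\qquad s_j=\lceil4k\ln(2k/\delta)\rceil\,b^j\quad(j\ge0).$$
Let $T_{-1}=1$ and $T_j=T_{j-1}+ks_j$. Note that $ks_j\le T_j\le2ks_j$.

Filter number $j$ is learned from arrivals $T_{j-1}+1,\dots,T_j$, which are split into $k$ blocks of length $s_j$. Its point $g_i$ is the leader of block $i$ ranked by $G_i$. Each site keeps only its best candidate during the block and sends it at the end. The coordinator broadcasts the winner.

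After time $T_j$, sites send every arriving violator of filter $j$ to the coordinator. They discard the filter at time $Hs_{j+1}$.

At a time $t\in[Hs_j,Hs_{j+1})$, the coordinator answers with Complete$(G,F')$. Here $G$ is filter $j$, and $F'$ consists of its reported violators together with any violators among the filter's own points. Before time $Hs_0$, sites send all points and the coordinator runs the furthest point algorithm.

**Theorem 3.** *Let $\Lambda=k^3\log_2^2(2k/\delta)/\delta$, and consider a randomly ordered stream of $n\ge k$ points with a shared clock. At each fixed time, Stream-FP holds a 2-approximation with probability at least $1-\delta$. Each site stores $O(k(1+\log_b(k/\delta)))$ points, and the expected communication is*
$$O\big((km+b\Lambda)(1+\log_b(n/k))\big).$$

*Proof.* *Space.* If filter $j\ge1$ is being learned or used at time $t$, then $s_{j-1}<t<Hs_{j+1}$. This allows $O(1+\log_bH)$ values of $j$, each needing $O(k)$ points.

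*Communication.* The initial period costs $Hs_0=O(\Lambda)$. Learning a filter costs $O(km)$, and $O(1+\log_b(n/k))$ filters are started.

Consider an arrival after time $T_j$. Given everything before block $i$ of filter $j$, this arrival is exchangeable with the $s_j$ points of the block. It therefore outranks $g_i$, in the ranking by $G_i$, with probability $1/(s_j+1)$. So it is a violator with probability at most $k/s_j$. The expected number of reports for the filter is at most $Hs_{j+1}\cdot k/s_j=kHb=O(b\Lambda)$.

*Accuracy.* Fix $t\in[Hs_j,Hs_{j+1})$, and condition on the set $S^t$ and on $g_0$. Call positions up to $T_j$ *early*, and the other positions up to $t$ *late*. We have $T_j/t\le2k/H\le\frac14$.

Call a point *harmless* if, for every $i$, it does not outrank $g_i$ in the ranking by $G_i$. Let $\mathcal A$ be the event that at most $t/4$ late points fail to be harmless.

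Given the arrivals before block $i$, that block is a uniform $s_j$-subset of the at most $t$ remaining points. If more than $t/(4k)$ of the remaining points outrank $g_i$, the block misses the top $\lfloor t/(4k)\rfloor+1$ of them. This has probability at most
$$(1-s_j/t)^{t/(4k)}\le e^{-s_j/(4k)}\le\frac{\delta}{2k}.$$
A union bound over $i$ gives $\Pr[\mathcal A]\ge1-\delta/2$. On $\mathcal A$, at least $t/2$ late points are harmless.

Now condition also on the identities of $g_1,\dots,g_k$. The order is uniform over the set $\mathcal O$ of orders in which each $g_i$ lies in block $i$ and is the leader of that block. The set $V$ of all violators in $S^t$ is now fixed. So is the set $E\subseteq V$ that Theorem 1 associates with Complete$(G,V)$.

Fix $p\in E$ that is not a point of the filter. Take an order in $\mathcal O$ in which $\mathcal A$ holds and $p$ is early. Swapping $p$ with any harmless late point gives another order in $\mathcal O$. There are at least $t/2$ choices of swap. Each resulting order arises in at most $T_j$ ways, since the old position of $p$ determines the swap. Hence
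$$\Pr[\mathcal A\text{ holds and }p\text{ is early}]\le\frac{2T_j}{t}\le\frac{4k}{H}.$$
Summing over the at most $K$ choices of $p$ gives at most $\delta/2$.

Thus, with probability at least $1-\delta$, every point of $E$ is late or belongs to the filter. In that case $E\subseteq F'\subseteq V$. By Theorem 1 the output equals Complete$(G,V)$, which is a 2-approximation for $S^t$. □

Taking $b=2$ gives $O(k\log(2k/\delta))$ points per site and communication $O((km+\Lambda)\log(2n/k))$. If $m\ge\Lambda^2$ and $n\ge km$, taking $b=\lceil\sqrt m\,\rceil$ gives $O(k)$ points per site and communication $O(km\log(n/k)/\log m)$.

The algorithm also applies to a single stream, where the clock is just a counter. With $b=2$, the filters in use at time $t$ have $s_j>t/(2H)$. The expected number of their stored violators is at most $\sum_j kt/s_j\le4kH$. So one randomly ordered stream can be 2-approximated, with probability $1-\delta$ at each time, in expected space $O(\Lambda)$.

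### 4.3 Summary of Properties of the Algorithms

The table assumes $m\ge2$, $n\ge km$ and $\Delta\ge2$. Communication for random order is in expectation.

| Algorithm | Order | Guarantee | Points per site | Communication |
|---|---|---|---|---|
| Global-PG [5] | any | $2+\varepsilon$ | $O(\frac k\varepsilon\log\Delta)$ | $O(\frac{km}\varepsilon\log\Delta)$ |
| Lazy-FP, $\varepsilon>0$ | any | $2+\varepsilon$ | all local points | $O(\frac{km}\varepsilon\log\Delta)$ |
| Lazy-FP, $\varepsilon=0$ | random | $2$, always | all local points | $O(km\frac{\log(n/k)}{\log m})$ |
| Stream-FP | random, with clock | $2$, probability $1-\delta$ | $O(k\log\frac{2k}\delta)$ | $O((km+\Lambda)\log\frac nk)$ |
| Stream-FP, $m\ge\Lambda^2$ | random, with clock | $2$, probability $1-\delta$ | $O(k)$ | $O(km\frac{\log(n/k)}{\log m})$ |

## 5 Lower Bounds

Both bounds concern the radius objective of Definition 1. They allow unlimited memory, shared randomness, a shared clock, and direct messages between sites.

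### 5.1 Arbitrary Order

Here the metric is known to all parties, and a message may be of any length.

**Theorem 4.** *Let $k\ge2$, $T\ge1$ and $\lambda>1$. Consider an algorithm that, on every stream and at each fixed time, has approximation factor less than $2\lambda$ with probability at least $2/3$. On some stream of length at most $kmT+1$ and aspect ratio at most $2\lambda^{T-1}$, it sends at least $(k-1)mT/12$ messages in expectation.*

*In particular, for $0<\varepsilon\le1$ and $\Delta\ge4$, factor $2+\varepsilon$ needs $\Omega(\frac{km}\varepsilon\log\Delta)$ messages on long enough streams. For $n>km$, factor 2 needs $\Omega(n)$ messages even when $\Delta\le4$.*

*Proof.* List the points of the space as
$$h_0,\quad x_{1,1},\dots,x_{1,k-1},h_1,\quad\dots,\quad x_{T,1},\dots,x_{T,k-1},h_T.$$
Give $x_{j,s}$ weight $\lambda^j$ and $h_j$ weight $\lambda^j/2$. The distance between two points is the weight of the later one. In any triangle, two sides equal the weight of the last vertex, and the third is at most twice that weight. So this is a metric, with aspect ratio at most $2\lambda^{T-1}$.

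The stream starts with $h_0$ and has $T$ phases. Phase $j$ has $k-1$ steps, followed by the arrival of $h_j$ at site 1. In step $s$, a fair coin chooses either $h_0$ or $x=x_{j,s}$, and the chosen point arrives at sites $1,\dots,m$ in turn.

Suppose that $x$ has just arrived. The point $h_{j-1}$ and the points of the current phase form a solution of radius at most $\lambda^{j-1}/2$. Every other point present is at distance $\lambda^j$ from $x$. So a correct answer must contain $x$. If $x$ has not arrived, a correct answer cannot contain it.

Fix the input before the step, a site $i$, and the algorithm's random bits. Let run 0 and run 1 be the executions in which the coin chooses $h_0$ and $x$, respectively. In a third run, sites $1,\dots,i-1$ receive $h_0$, and then site $i$ receives $x$.

Suppose that site $i$ neither sends nor receives a message during the step, in both run 0 and run 1. By induction on the messages, in the third run site $i$ sees what it sees in run 1, and every other party sees what it sees in run 0. After the $i$th arrival of the step, the coordinator therefore gives the same answer in run 0 and in the third run. One of these answers is wrong.

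Over the random bits, this happens with probability at most $2/3$. Averaging over the coin, site $i$ takes part in a message during the step with probability at least $1/6$. Each message involves at most two sites. Summing over sites and steps gives $(k-1)mT/12$, and some stream attains this average.

For factor $2+\varepsilon$, take $\lambda=1+\varepsilon$ and $T=1+\lfloor\log_\lambda(\Delta/2)\rfloor\ge\frac{\ln\Delta}{2\varepsilon}$. For factor 2, take $T=\lfloor(n-1)/(km)\rfloor$ and $\lambda=2^{1/T}$. □

### 5.2 Random Order

In the *distance oracle model*, each arrival is an opaque token. A party can compute the distance between two tokens only when it holds both, and the coordinator must hold the centers it outputs. We charge only for transmitted tokens. All other communication is free. With random tags for ties, both of our algorithms fit this model.

**Theorem 5.** *Let $k\ge3$, $m\ge2$, $n\ge km$ and $\alpha\ge1$. Consider streams of independent samples from a distribution, each sent to a uniformly random site. Suppose that an algorithm in the distance oracle model holds an $\alpha$-approximation with probability at least $9/10$, for every distribution and at each fixed time $t\le n$. Then for some distribution it transmits $\Omega(km\log(n/k)/\log m)$ points in expectation.*

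*Proof.* Let $\kappa=\lfloor(k-1)/2\rfloor$ and $t_j=km(2m)^{j-1}$. Let $J$ be the largest $j$ with $t_j\le n$, so that $J=\Omega(\log(n/k)/\log m)$.

There is one location of level 0, and there are $\kappa$ locations of each level $j=1,\dots,J$. Two different locations are at distance $D_j=(2\alpha)^j$, where $j$ is the larger of their levels. This is an ultrametric. Put $D_0=0$. Each location of level $j\ge1$ has probability $\pi_j=m/(6t_j)$. These probabilities sum to at most $1/9$, and level 0 takes the rest.

Call the execution on this distribution the *base run*. Let $M_j$ count its transmissions of level-$j$ tokens up to time $t_j$. We show that $\mathbf E[M_j]\ge\kappa m/135$. Summing over $j$ then proves the theorem.

Fix $j$, and consider only the first $t_j$ arrivals. A level-$j$ arrival is *alone* if no other arrival of its location occurs at its site. It is *checked* if, in the base run, its site sends or receives a token of that location by time $t_j$. At most $2M_j$ arrivals are both alone and checked.

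Now add a new level-$j$ location $z$. Independently replace each level-$j$ arrival by $z$ with probability $\gamma=2/(\kappa m)\le1$. The modified stream again consists of independent samples, so the algorithm fails on it at time $t_j$ with probability at most $1/10$.

Call the outcome *good* if the following three conditions hold:

- exactly one arrival is replaced;
- that arrival is alone in the base stream;
- fewer than $\kappa$ arrivals have level above $j$.

The expected number of replacements is $t_j\kappa\pi_j\gamma=1/3$. Condition on a particular arrival being replaced. Another is replaced with probability at most $1/3$. The arrival fails to be alone with probability at most $t_j\pi_j/m=1/6$. By Markov's inequality, the third condition fails with probability at most
$$t_j\sum_{j'>j}\pi_{j'}\le\frac{m}{6(2m-1)}\le\frac19.$$
Good outcomes with different replaced arrivals are disjoint events, so
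$$\Pr[\text{good}]\ge\frac13\left(1-\frac13-\frac16-\frac19\right)=\frac7{54}.$$

Suppose that the outcome is good and the replaced arrival is not checked. The replacement changes only the distances between this token and other tokens of its original location. In the base run the token never leaves its site, and the site never holds another such token. So the two executions agree through time $t_j$, and the coordinator does not hold $z$. Its answer has radius at least $D_j$.

However, at most $\kappa+1+(\kappa-1)\le k-1$ locations of level $j$ or above are present. Taking all of them, and one point of lower level if there is any, gives radius at most $D_{j-1}$. Since $D_j>\alpha D_{j-1}$, the algorithm fails.

The choices of replacements are independent of the base run. So the probability that an alone and checked arrival is replaced is at most $2\gamma\,\mathbf E[M_j]$. We conclude that
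$$\frac1{10}\ge\frac7{54}-2\gamma\,\mathbf E[M_j],$$
which gives $\mathbf E[M_j]\ge\kappa m/135$. □

For constant $\alpha$, the aspect ratio of this instance is polynomial in $n$.

## 6 Extensions

### 6.1 Changing Distributions

Lazy-FP does not need the whole stream to be shuffled. Suppose that the stream consists of $q$ segments of lengths $n_1,\dots,n_q$, each in uniformly random order given the earlier ones. The algorithm is not told where they begin.

Rounds start at least $2km$ arrivals apart, so at most one starts before the $2km$th arrival of a segment. For the rest of the segment, the proof of Theorem 2(b) applies with all earlier points placed in $A$. The expected communication is
$$O\Big(km\sum_{i=1}^q\big(1+\log_m(1+n_i/k)\big)\Big).$$

### 6.2 Sliding Windows

Suppose that we must cluster the last $W\ge2$ points of a randomly ordered stream. Assume a shared clock, and let sites keep their unexpired points. Put $h=\lfloor W/2\rfloor$.

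Once the window is full, build a furthest point filter every $h$ arrivals. Use only the latest $h$ points, with the oldest of them as $g_0$. These points do not expire before the next build. Sites report all violators among the older points of the window and among new arrivals, with their arrival times. The coordinator drops expired reports and applies Complete. By Theorem 1, it always has a 2-approximation.

Each filter is tested on fewer than $W$ points. By Lemma 2(a), with the tested point placed last, each is a violator with probability at most $k/h$. There are therefore at most $3k$ reports per filter in expectation. The expected communication is $O(km)$ for every $W$ arrivals.

### 6.3 Variable Numbers of Clusters

For $k'\le k$, the list $(g_0,\dots,g_{k'})$ is a filter for $k'$ centers, and its violators are also violators of $G$. With $\varepsilon=0$, the coordinator of Lazy-FP can therefore apply Theorem 1 for every $k'\le k$. It obtains 2-approximations for all of these values with no further communication.

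## 7 Conclusions

For arbitrary arrival orders, the $O(\frac{km}\varepsilon\log\Delta)$ communication bound of [5] is optimal. For random orders, furthest point filters give factor 2 with communication $O(km\log(n/k)/\log m)$, and this is optimal in the distance oracle model. A single algorithm, Lazy-FP, meets both bounds without knowing which kind of stream it sees.

Two questions remain. Our small-space algorithm has an additive cost of about $k^3/\delta$ per doubling of the stream, and we do not know whether this can be made nearly linear in $k$. We also do not know the right bound when each site's own stream is randomly ordered but an adversary controls how the streams are interleaved.

## References

[1] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In *NIPS*, 2016.

[2] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

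[3] V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and k-center in sliding windows. In *ICALP*, 2016.

[4] G. Cormode, S. Muthukrishnan, K. Yi, and Q. Zhang. Continuous sampling from distributed streams. *J. ACM*, 59(2), 2012.

[5] G. Cormode, S. Muthukrishnan, and W. Zhuang. Conquering the divide: Continuous clustering of distributed data streams. In *ICDE*, 2007.

[6] A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. In *KDD*, 2011.

[7] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

[8] J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Optimal bounds for sliding-window k-center. arXiv:2612.12019, 2026.

[9] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[10] S. Guha. Tight results for clustering and summarizing data streams. In *ICDT*, 2009.

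[11] D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Math. Oper. Res.*, 10(2), 1985.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[13] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2), 1995.

[14] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[15] S. Lattanzi and S. Vassilvitskii. Consistent k-clustering. In *ICML*, 2017.

[16] R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. In *APPROX*, 2008.

[17] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

[18] S. Tirthapura and D. P. Woodruff. Optimal random sampling from distributed streams revisited. In *DISC*, 2011.

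[19] Q. Zhang. On the communication complexity of distributed clustering. arXiv:1507.00026, 2015.
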